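# Exact objectives of linear programs with random costs and mean widths of deterministic incoherent polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to leading order, the mean width of a *fixed* polytope $P=\{x\in\mathbb R^n: Ax\le b\}$ under two deterministic assumptions. The first is regularity: there are $O(n)$ constraints at distances of order one from the origin, $A$ is well conditioned even after deleting a row, and $P$ has radius $O(\sqrt n)$. The second is incoherence: the rows $a_i$ are nearly orthogonal, in a fourth-power average, in every metric $(I+A^T\Lambda A)^{-1}$ with $\Lambda=\operatorname{diag}(\lambda)\succeq0$ bounded. For a standard Gaussian cost $c$ we prove

$$
\mathbb E\max_{x\in P}c^Tx=\sup_{x\in P}\ \inf_{\lambda>0}\ \sqrt{\operatorname{tr}(A^T\Lambda A)^{-1}\sum_i\lambda_i(b_i-a_i^Tx)^2\,\theta(\ell_i)}\ +o(n).
$$

Here the $\ell_i$ are the leverage scores of $\Lambda^{1/2}A$ and $\theta$ is an explicit scalar function. A parallel formula holds for symmetric polytopes. A second theorem needs information at only one weight vector and gives closed forms for explicit polytopes. For example, the expected objective over the intersection of $[-1,1]^n$ with its Hadamard rotation is $(0.665\ldots+o(1))n$.

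**Index Terms: Linear programs with random costs; Polytope width; Leverage scores; Random duality.**

## 1 Introduction

For a polytope $P\subset\mathbb R^n$ and a standard Gaussian vector $c$, put

$$
w(P)=\mathbb E\max_{x\in P}c^Tx .
$$

The mean width of $P$ is $2w(P)/\mathbb E|c|$. Stojnic [20] found its limit when the constraints are Gaussian as well. If $A\in\mathbb R^{m\times n}$ has iid $N(0,1/n)$ entries and $m/n\to\alpha>2$, then $w(\{Ax\le\mathbf 1\})/n$ concentrates at $\xi_{opt}(\alpha)$. In the maximization convention, with $g$ standard normal,

$$
\xi_{opt}(\alpha)^2=\max_{x>0}\big(x^2-\alpha\,\mathbb E(xg-1)_+^2\big)=\frac{\mathbb E[g-t\mid g>t]}{t},\qquad \mathbb P(g>t)=\frac1\alpha. \tag{1}
$$

The random duality argument behind (1) uses the randomness of $A$. It therefore describes an ensemble and does not give the width of a particular polytope. But the mean width already contains an average, the one over $c$. We show that for regular incoherent polytopes this average alone produces an exact formula in terms of the data $(A,b)$.

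### 1.1 Relevant prior work

The order of the mean width of symmetric random polyhedra was found in [11]. Sharp constants were obtained in [3] for $m/n\to\infty$, and in [20] for Gaussian matrices with $m/n$ fixed. Abdalla, Vershynin and Zou [1] extend [3] to heavier tails. They also show how to repair a nearly feasible point when $A$ has a restricted isometry property, and deduce lower bounds on the width for such $A$.

Describing the optimum when the constraints are fixed and the costs are random is part of the classical distribution problem of stochastic programming [17, 22]. A general upper bound for independent uniform costs is given in [8].

For structured matrices, the closest results come from compressed sensing and approximate message passing, where experiments [14] showed that deterministic frames often behave like random ones. Universality for randomly signed or signed-permutation-invariant matrices was proved in [6, 23]. Dudeja, Sen and Lu [7] deduce universality for strongly convex regularized least squares. They assume random signs, and that every power of the Gram matrix is entrywise within $n^{-1/2+o(1)}$ of a multiple of the identity. First-order methods on Hadamard-type matrices are analyzed in [10]. A fourth-power criterion for the basis pursuit phase transition appears in [24].

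Several ingredients below have known origins.

- Mean-field equations with one weight per constraint go back to the adaptive TAP heuristic [15] and its resampling version [13].
- Our iteration is of the divergence-free type of [12, 18]. The use of such an iteration to construct an optimizer follows [4].
- Lemma 3 is a form of freeness over the diagonal (compare [2]), and the normal approximation follows Chatterjee [5].
- Lemma 4 combines Talagrand's transport inequality [21] with an entropy count of the kind used by Spencer [19].

### 1.2 Our contribution

Theorem 1 proves the formula in the abstract for every regular incoherent sequence of polytopes. It needs no limiting spectrum, no similarity between the constraints, no random signs and no rate of incoherence. We know of no earlier exact formula for the width of a general class of inhomogeneous deterministic polytopes.

Incoherence holds almost surely for independent centered Gaussian rows with arbitrary, unequal covariances of norm $O(1/n)$ (Lemma 6). In particular the theorem covers the Gaussian polyhedra of [20] with $\alpha>2$ and right-hand sides of order one. The right-hand side may now be chosen *after* seeing $A$.

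Theorem 2 treats polytopes for which a suitable critical weight is known. It applies to explicit matrices. For instance, for every unit-norm tight frame with vanishing coherence and $m/n\to\alpha>1$,

$$
w(\{\|Ax\|_\infty\le1\})/n\ \longrightarrow\ \sqrt{1-1/\alpha}\ \xi_{opt}(2\alpha).
$$

Two observations drive the proofs. First, the mean-field equations are the stationarity conditions of one explicit function of the weights. Every weight gives an asymptotic upper bound, and minimizing weights give a matching lower bound. Second, under a random cost, a small centered violation of the constraints can be removed for *any* matrix, with no restricted isometry property.

## 2 The problem setup

All objects are sequences indexed by $n\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We treat two models together:

$$
P=\{x\in\mathbb R^n:\ a_i^Tx\in b_iQ,\ i\le m\},\qquad Q=(-\infty,1]\ \text{(one-sided)},\quad Q=[-1,1]\ \text{(two-sided)}.
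$$

**Regularity (R).** For a constant $K$ and all $i$,

$$
|a_i|,\,b_i\in[K^{-1},K],\qquad \|A\|\le K,\qquad A^TA-a_ia_i^T\succeq K^{-2}I,\qquad \max_{x\in P}|x|\le K\sqrt n .
$$

This forces $m=O(n)$. In the two-sided model the last condition follows from the others after enlarging $K$.

**Incoherence (I).** For every fixed $L$,

$$
\sup_{\lambda\in[0,L]^m}\ \frac1n\sum_{i\ne j}\big(a_i^T(I+A^T\Lambda A)^{-1}a_j\big)^4\longrightarrow0 .
$$

For $\ell\in(0,1)$, let $J_\ell$ be the interval $(-\infty,t]$ or $[-t,t]$, according to the model, with $\mathbb P(g\notin J_\ell)=\ell$. Define

$$
\theta(\ell)=\frac{\mathbb E[g-t\mid g>t]}{\mathbb E[t-g\mid g<t]}\ \ \text{(one-sided)},\qquad 
\theta(\ell)=(1-\ell)\frac{\mathbb E[g-t\mid g>t]}{t}\ \ \text{(two-sided)}.
$$

By (1), the two-sided function equals $(1-\ell)\,\xi_{opt}(2/\ell)^2$.

For $\varepsilon\ge0$, weights $\lambda\in(0,\infty)^m$ and slacks $s\in[0,\infty)^m$, set

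$$
H=\varepsilon I+A^T\Lambda A,\qquad G=AH^{-1}A^T,\qquad \ell_i=\lambda_iG_{ii},\qquad h_i=|H^{-1}a_i|^2,
$$

$$
F_\varepsilon(s,\lambda)=\tfrac12\operatorname{tr}H^{-1}+\tfrac12\sum_i\lambda_is_i^2\theta(\ell_i),\qquad \Phi_\varepsilon(s)=\inf_{\lambda>0}F_\varepsilon(s,\lambda).
$$

When $\varepsilon=0$, the $\ell_i$ do not change if $\lambda$ is rescaled. Optimizing the scale gives

$$
\Phi(s):=\Phi_0(s)=\inf_{\lambda>0}\sqrt{\operatorname{tr}(A^T\Lambda A)^{-1}\sum_i\lambda_is_i^2\theta(\ell_i)} .
$$

Our goal is to express $w(P)$ through $\Phi$.

**Asymptotic terminology.** Matrices have $O(n)$ rows and columns. For a possibly random vector or matrix $X$, let

$$
[X]_p=\Big(n^{-1}\,\mathbb E\sum|\text{entries of }X|^p\Big)^{1/p}.
$$

Write $X\approx X'$ if $[X-X']_2\to0$. A matrix is *bounded* if its operator norm is at most a constant. It is *diffuse* if it is bounded and $[X]_4\to0$.

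Multiplication by bounded matrices preserves $\approx$. A bounded matrix that is $\approx0$ is diffuse, and the diagonal of a diffuse matrix is $\approx0$. We also use Schur's inequality $\|X\circ X\|\le\|X\|^2$ for the entrywise square.

Given a partition of the row indices into blocks, let $\mathcal D$ be the set of diagonal matrices that are constant on each block. A bounded deterministic matrix is *flat* if it is an element of $\mathcal D$ plus a diffuse matrix. Theorem 1 uses the partition into singletons, for which $\mathcal D$ contains all diagonal matrices.

## 3 Handling deterministic polytopes via a weighted dual

> **Summary of the argument.** 1) Algebraic characterization of the weights. 2) Constructing the random dual. 3) Restoring exact feasibility. 4) Closing the duality gap.

### 1) Algebraic characterization of the weights

Let $\Pi$ be the nearest-point map onto $J_\ell$. Define functions of $z\in\mathbb R$ by

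$$
U(z)=z-\Pi(z),\qquad Y(z)=\Pi(z)-\mathbb E\Pi(g),\qquad \psi(z)=z-\frac{U(z)-\mathbb EU(g)}{\ell}.
$$

Put $d=t-\mathbb E\Pi(g)>0$ and $v=\mathbb E\psi(g)^2$. Expectations of these functions are taken at $g$. A subscript $i$ will mean that $\ell=\ell_i$.

**Lemma 1 (Scalar identities).**

(a) $Y\in dQ$, $\ UY=d|U|$, $\ Y=(1-\ell)z+\ell\psi$, and $Y-\psi=\frac{1-\ell}{\ell}(U-\mathbb EU)$.

(b) $\mathbb E\psi=\mathbb E\psi'=0$, $\ \mathbb E\psi'^2=\frac{1-\ell}\ell$, $\ v\le\frac{1-\ell}{2\ell}$, and $\mathbb EY^2=(1-\ell)^2+\ell^2v$.

(c) $\theta=\frac{(1-\ell)\mathbb E|U|}{\ell d}$, $\ \theta'=\frac{v}{d^2}$, and $\theta+\ell(1-\ell)\theta'=\frac{(1-\ell)^2}{d^2}$.

(d) $\theta$ increases from $\theta(0+)=0$. The ratio of $\theta$ to the odds $\ell/(1-\ell)$ is nonincreasing. In particular $\theta(\ell)\ge\theta(\frac12)\ell$.

*Proof.* Part (a) and the first formula in (c) follow from the definitions. We have $\psi'=1-\ell^{-1}\mathbf 1_{z\notin J_\ell}$. Hence the Hermite expansion of $\psi$ starts in degree two, and (b) follows.

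Put $\mu=\mathbb E|U|$. In both models $\partial_t\mu=-\ell$ and $\mu+t\ell=-\partial_t\ell$. Also $d=\mu+t$ in the one-sided model and $d=t$ in the two-sided model. Either way $\partial_t(\mu/d)=-(\mu+t\ell)/d^2$, so $\partial_\ell(\mu/d)=1/d^2$.

Gaussian integration by parts gives $\ell=\mathbb EgU=\operatorname{Var}U+d\mu$. Therefore

$$
v=\frac{\operatorname{Var}U}{\ell^2}-1=\frac{1-\ell}{\ell}-\frac{d\mu}{\ell^2}=d^2\theta'.
$$

The last formula in (c) follows by substitution. Together with the bound on $v$, it gives $0\le\ell(1-\ell)\theta'\le\theta$. This and $\mathbb E[g-t\mid g>t]\le1/t$ for $t>0$ prove (d). ∎

Define the linear map $T$ and the numbers $\chi_i$ by

$$
(Ty)_i=(1-\ell_i)^2y_i-\sum_{j\ne i}G_{ij}^2\lambda_j^2v_jy_j,\qquad \chi_i=a_i^T(H-\lambda_ia_ia_i^T)^{-1}a_i. \tag{2}
$$

The Sherman–Morrison formula and the identity $G=AH^{-1}HH^{-1}A^T$ give

$$
\chi_i=\frac{G_{ii}}{1-\ell_i},\qquad \frac{\ell_i}{1-\ell_i}=\lambda_i\chi_i,\qquad \varepsilon h_i+\sum_{j\ne i}\lambda_jG_{ij}^2=G_{ii}(1-\ell_i). \tag{3}
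$$

Squares, quotients and inequalities of vectors are understood entrywise.

**Lemma 2 (Stationarity).** Assume (R).

(a) $2\nabla_\lambda F_\varepsilon(s,\lambda)=T(s^2/d^2)-h$.

(b) If $\varepsilon>0$, then $T^{-1}$ exists and has nonnegative entries, and $h\le T^{-1}h\le\chi/\varepsilon$. The same holds for each principal submatrix of $T$, with $h$ and $\chi$ restricted accordingly.

(c) If all $|a_i|=1$, then $\sum_i\lambda_i\le\varepsilon n+K^2\theta(\frac12)^{-1}\sum_i\lambda_i\theta_i$.

*Proof.* (a) Use Lemma 1(c) with

$$
\partial_{\lambda_i}\operatorname{tr}H^{-1}=-h_i,\qquad \lambda_i\partial_{\lambda_i}\ell_i=\ell_i(1-\ell_i),\qquad \partial_{\lambda_i}\ell_j=-\lambda_jG_{ij}^2\quad(j\ne i).
$$

(b) Lemma 1(b) gives $\lambda_jv_j\chi_j\le\frac12$, so (3) yields $T\chi\ge\varepsilon h>0$. The off-diagonal entries of $T$ are nonpositive. Thus $T\operatorname{diag}(\chi)$ is strictly diagonally dominant, and its Neumann series has nonnegative terms. The bounds follow. The argument is unchanged for principal submatrices.

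(c) Since $AA^T\preceq K^2I$,

$$
K^2\sum_i\lambda_i\ell_i=K^2\operatorname{tr}(H^{-1}A^T\Lambda^2A)\ge\operatorname{tr}\big(H^{-1}(H-\varepsilon I)^2\big)\ge\sum_i\lambda_i-\varepsilon n .
$$

Now apply Lemma 1(d). ∎

### 2) Constructing the random dual

We use two standard facts about a standard Gaussian vector $\Omega$ and Lipschitz functions of it. The first is the $L^4$ Poincaré inequality $\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E|\nabla f|^4$ [16]. For the second, let $\Omega_\rho=\rho\Omega+\sqrt{1-\rho^2}\,\tilde\Omega$, where $\tilde\Omega$ is an independent copy. With $\partial$ denoting the Jacobian,

$$
\operatorname{Cov}\big(f_1(\Omega),f_2(\Omega_\rho)\big)=\int_0^\rho\mathbb E\,\partial f_1(\Omega)\,\partial f_2(\Omega_{\rho'})^T\,d\rho'. \tag{4}
$$

Call a bounded random diagonal matrix $D(\Omega)$ *admissible* if, for each $\eta>0$, there is a diagonal $\tilde D(\Omega)$ such that:

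- $\limsup_n[D-\tilde D]_2\le\eta$;
- $\|\tilde D\|$ is bounded independently of $n$ and $\eta$;
- the diagonal of $\tilde D$ is a Lipschitz function of $\Omega$ in the Euclidean norms, with a constant independent of $n$.

Sums and products of admissible matrices are admissible. An admissible $D$ is *centered* if $\mathbb ED\approx0$.

A *chain of length* $k\ge1$ is a product $M_1D_1M_2\cdots D_{k-1}M_k$, where the $M_j$ are deterministic and diffuse and the $D_j$ are centered admissible. The $D_j$ may depend on one another in any way. The number of factors is always fixed as $n$ grows.

**Lemma 3 (Cancellation in chains).**

(a) Every chain is diffuse.

(b) If $W$ is a chain and $D,D'$ are centered admissible, then $\mathbb E[DWD']\approx0$.

(c) Let $V$ be a product of bounded deterministic and centered admissible factors. Suppose that for each random factor, the whole product to its left or the whole product to its right is a chain. Then $V-\mathbb EV$ is diffuse.

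*Proof.* Replace each random factor by $\tilde D-\mathbb E\tilde D$, and let $\eta\to0$ after $n\to\infty$. This reduces the lemma to Lipschitz factors with mean exactly zero.

Let $V$ be any product of such factors and bounded deterministic ones. For a random factor $D$, write $V=V_-DV_+$. The derivative of $V_{ij}$ in the $l$th entry of this factor is $(V_-)_{il}(V_+)_{lj}$. The Poincaré inequality gives

$$
\mathbb E\sum_{i,j}(V-\mathbb EV)_{ij}^4\le C\sum_D\mathbb E\|(V_-\circ V_-)(V_+\circ V_+)\|_F^2 .
$$

By Schur's inequality,

$$
[V-\mathbb EV]_4\le C\sum_D\min\big([V_-]_4,[V_+]_4\big). \tag{5}
$$

Thus (a) implies (c).

Statement (a) holds for length one. Assume it for lengths at most $k$, and let $W$ be a chain of such a length. Put $\bar W=\mathbb E[DWD']$ and $V=WD'\bar W^T$. Since $\mathbb ED=0$,

$$
[\bar W]_2^2=\frac1n\mathbb E\operatorname{tr}(DV)=\frac1n\sum_i\mathbb E\,D_{ii}(V-\mathbb EV)_{ii}\le C[V-\mathbb EV]_4 .
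$$

Every random factor of $V$ has a chain of length at most $k$ on its left. By (5) the right side tends to zero. This proves (b) for lengths at most $k$.

A chain $M_1(D_1\cdots D_k)M_{k+1}$ of length $k+1$ therefore has expectation $\approx0$. Its fluctuation is diffuse by (5). This completes the induction. ∎

**Proposition 1 (An almost optimal primal-dual pair).** Let $B$ be a bounded matrix with rows $a_i$, partitioned into blocks. Let $H=H_0+B^T\Lambda B$, with $H_0\succeq0$ and $H^{-1}$ bounded. Put $G=BH^{-1}B^T$ and $h_i=|H^{-1}a_i|^2$.

Let $\lambda,\gamma,\sigma$ be constant on blocks, with

$$
0<\lambda_i\le C,\qquad \gamma_i,\sigma_i\in[1/C,C],\qquad \ell_i:=\lambda_i\gamma_i\le1-1/C .
$$

Define $T$ by (2) with these $\ell_i$, and put $\beta_i=\sigma_id_i$. Assume:

(i) $G-\operatorname{diag}(\gamma)$ is diffuse, $BH^{-2}B^T$ is flat, and $G\Delta G$ is flat for every bounded sequence $\Delta\in\mathcal D$;

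(ii) $T\sigma^2\approx h$.

Then, jointly with $c$, there are a centered vector $X$ with $\mathbb E|X|^2=O(n)$ and a vector $z$ with standard normal marginals such that the following holds. With

$$
y_i=\sigma_iY_i(z_i),\qquad u_i=\lambda_i\sigma_i\frac{1-\ell_i}{\ell_i}U_i(z_i),
$$

we have

$$
BX\approx y,\qquad c\approx H_0X+B^T(u-\mathbb Eu), \tag{6}
$$

$$
\mathbb Ec^TX=\operatorname{tr}H^{-1}+o(n),\qquad \mathbb EX^TH_0X=\operatorname{tr}H^{-1}-\sum_i\lambda_i\beta_i^2\theta_i+o(n). \tag{7}
$$

By Lemma 1, these vectors satisfy

$$
y_i\in\beta_iQ,\qquad \mathbb Ey_i=0,\qquad u_iy_i=\beta_i|u_i|,\qquad \mathbb E|u_i|=\lambda_i\beta_i\theta_i. \tag{8}
$$

Moreover $u\ge0$ in the one-sided model and $\mathbb Eu=0$ in the two-sided model. So $u$ acts as a multiplier vector for the right-hand side $\beta$, and $u_i\neq0$ with probability $\ell_i$.

*Proof.* Put $\tau_i=(1-\ell_i)\sigma_i$ and $f_i=\lambda_i\sigma_i\psi_i$. Each $f_i'$ is piecewise constant with at most two jumps. It is uniformly bounded because $\lambda_i/\ell_i=1/\gamma_i$. Let $G^\circ$ be the off-diagonal part of $G$, and set

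$$
M=\operatorname{diag}(\tau)^{-1}G^\circ,\qquad Z=\operatorname{diag}(\tau)^{-1}BH^{-1}.
$$

By (i), $M$ is diffuse, $ZZ^T$ is flat, and $M\Delta M^T$ is flat for bounded $\Delta\in\mathcal D$.

Let $\mathcal N_r$ be the law of two standard normals $(g,g')$ with correlation $r$, and let $\kappa_i(r)=\mathbb Ef_i(g)f_i(g')$. Assumption (ii) says

$$
\Big((ZZ^T)_{ii}+\sum_jM_{ij}^2\kappa_j(1)\Big)_i\approx\mathbf 1. \tag{9}
$$

Take a standard Gaussian $z^0$ independent of $c$, write $\omega=(c,z^0)$, and iterate

$$
z^{k+1}=Zc+Mf(z^k),
$$

where $f$ acts coordinatewise. For fixed $k$, the map $\omega\mapsto z^k$ is Lipschitz uniformly in $n$. We prove the following by induction, with $W_2$ the quadratic Wasserstein distance.

> $(S_k)$ For $p,q\le k$ and each fixed $\rho\in[0,1]$, there is a block-constant vector $r$ with entries in $[-1,1]$ such that
> $$\frac1n\sum_iW_2^2\Big(\operatorname{Law}\big(z_i^p(\omega),z_i^q(\omega_\rho)\big),\mathcal N_{r_i}\Big)\to0 .$$

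Statement $(S_0)$ holds with $r_i=\rho$. Assume $(S_k)$.

*Step 1: derivatives.* For $p\le k$ let $D_p=\operatorname{diag}f'(z^p)$. Replace each jump of $f_i'$ by a linear ramp of width $\eta$. By $(S_k)$, the probability that $z_i^p$ falls on a ramp is $O(\eta)+o(1)$ on average over $i$. Hence $D_p$ is admissible, and it is centered because $\mathbb Ef_i'(g)=0$.

The same smoothing shows that $\mathbb E[D_p(\omega)D_q(\omega_\rho)]$ is $\approx$ a bounded element of $\mathcal D$. Also $\mathbb Ef(z^p)\approx0$, so $\mathbb Ez^{p+1}\approx0$.

By the chain rule, for $p,q\le k+1$ the matrix $\partial z^p(\omega)\,\partial z^q(\omega')^T$ is almost surely a finite sum of products

$$
(MD\cdots MD)\ \Xi\ (D'M^T\cdots D'M^T),\qquad \Xi\in\{I,ZZ^T\}. \tag{10}
$$

Either bracket may be empty. The letters $D$ and $D'$ stand for various $D_j(\omega)$ and $D_j(\omega')$ with $j\le k$. Suppose $\omega,\omega'$ are standard Gaussian linear images of a common standard Gaussian vector. Then each product (10) differs from its expectation by a diffuse matrix, by Lemma 3(c).

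*Step 2: normality.* Let $\zeta$ be a fixed linear combination of $z^p(\omega)$ and $z^q(\omega_\rho)$, with $p,q\le k+1$. View it as a function of $\Omega=(\omega,\tilde\omega)$, and put

$$
\Gamma_j=\int_0^1\nabla\zeta_j(\Omega)^T\nabla\zeta_j(\Omega_{\rho'})\,d\rho'.
$$

Step 1 and dominated convergence give $\Gamma\approx\mathbb E\Gamma$. By (4), $\mathbb E\Gamma_j=\operatorname{Var}\zeta_j$, and the characteristic function $\varphi_j$ of $\zeta_j-\mathbb E\zeta_j$ satisfies

$$
\varphi_j'(x)=-x\,\mathbb E\big[\Gamma_je^{\mathrm ix(\zeta_j-\mathbb E\zeta_j)}\big].
$$

Integrating this equation gives $|\varphi_j(1)-e^{-\operatorname{Var}\zeta_j/2}|\le\mathbb E|\Gamma_j-\mathbb E\Gamma_j|$.

The centered pairs in $(S_{k+1})$ have uniformly bounded fourth moments, so their laws lie in a $W_2$-compact set. On such a set, closeness of characteristic functions at sufficiently many rational points implies closeness in $W_2$. Hence, in mean square over the coordinates, the pairs approach the Gaussian laws with the same means and covariances. It remains to find the covariances.

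*Step 3: covariances.* Let $p,q\le k$. By (4) and Lemma 3(b),

$$
\operatorname{Cov}\big(f(z^p(\omega)),\omega_\rho\big)=\rho\,\mathbb E[D_p\,\partial z^p]\approx0. \tag{11}
$$

Again by (4), $\operatorname{Cov}\big(f(z^p(\omega)),f(z^q(\omega_\rho))\big)$ is an integral of finitely many terms $\mathbb EV$, where

$$
V=(DM\cdots MD)\ \Xi\ (D'M^T\cdots M^TD').
$$

Now each bracket begins and ends with a random factor, and may consist of a single one. We claim that the off-diagonal part of $\mathbb EV$ is $\approx0$ for every flat $\Xi$. We use induction on the number of factors.

Write $\Xi=\Delta+\Xi^\circ$, with $\Delta\in\mathcal D$ and $\Xi^\circ$ diffuse. The term containing $\Xi^\circ$ has expectation $\approx0$ by Lemma 3(b). In the other term, Step 1 lets us write the three central factors as

$$
D\Delta D'=\Delta_1+D'',
$$

with $\Delta_1\in\mathcal D$ bounded and $D''$ centered admissible. The term containing $D''$ also has expectation $\approx0$. For the term containing $\Delta_1$ there are three cases.

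- If both brackets were single factors, the term is diagonal.
- If exactly one was, the term is a bounded deterministic matrix multiplied by a product whose expectation is $\approx0$.
- Otherwise it is a shorter product of the same form, with the flat matrix $M\Delta_1M^T$ in place of $\Xi$.

This proves the claim. The diagonal entries of the covariance are given by $(S_k)$. With (11) and dominated convergence, we obtain

$$
\operatorname{Cov}\big(z^{p+1}(\omega),z^{q+1}(\omega_\rho)\big)\approx\rho ZZ^T+M\operatorname{diag}\big(\kappa_j(r_j)\big)M^T, \tag{12}
$$

and $\operatorname{Cov}\big(z^{p+1}(\omega),z^0(\omega_\rho)\big)\approx0$.

The right side of (12) is flat, so its diagonal is $\approx$ a block-constant vector. Taking $p=q$ and $\rho=1$, and using (9), shows that the variances are $\approx\mathbf 1$. This proves $(S_{k+1})$.

*Step 4: convergence.* Take $\rho=1$, and let $\mathbf 1-\delta^k$ be the correlation vector of $(z^k,z^{k+1})$. We may take $\delta^0=\mathbf 1$. By (12), and since $\kappa_j\ge0$ on $[0,1]$, we may take every $\delta_i^k\in[0,1]$.

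The Hermite expansion of $f_j$ starts in degree two. Also $(1-r^l)/l\le(1-r^2)/2$ for $l\ge2$ and $r\in[0,1]$. Hence

$$
\kappa_j(1)-\kappa_j(1-\delta)\le\mathbb Ef_j'^2\,\delta(1-\delta/2)\le\mathbb Ef_j'^2\,\frac{\delta}{1+\delta/2}.
$$

Subtract the diagonal of (12) from (9). Up to a vector $\approx0$, this gives

$$
\delta_i^{k+1}\le\sum_jM_{ij}^2\,\mathbb Ef_j'^2\,\frac{\delta_j^k}{1+\delta_j^k/2}. \tag{13}
$$

Put $\pi_i=\gamma_i/((1-\ell_i)\sigma_i^2)$. These numbers lie between two positive constants; call the lower one $\pi_*$. We have $\pi_j\mathbb Ef_j'^2=\lambda_j$ and $G\Lambda G\preceq G$. Therefore

$$
\sum_jM_{ij}^2\,\mathbb Ef_j'^2\,\pi_j\le\frac{G_{ii}(1-\lambda_iG_{ii})}{\tau_i^2},
$$

and the vector on the right is $\approx\pi$. The matrix of coefficients in (13) is bounded. Induction on $k$ now gives

$$
\delta^k\le\frac{2\pi}{(k+2)\pi_*}
$$

up to a vector $\approx0$. Consequently $\limsup_n[z^{k+1}-z^k]_2^2\le C/(k+2)$, with $C$ independent of $k$.

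*Step 5: the pair.* Let $k=k(n)\to\infty$ sufficiently slowly. Couple each $z_i^k$ with an exactly standard normal $z_i$ so that $z\approx z^k$. Then $z\approx Zc+Mf(z)$. Set

$$
X=H^{-1}\big(c+B^Tf(z)\big).
$$

This vector is centered and $\mathbb E|X|^2=O(n)$. Equation (11) gives the first formula in (7). By Lemma 1(a),

$$
BX\approx\big(\tau_iz_i+\gamma_if_i(z_i)\big)_i=y,\qquad \Lambda y-f(z)=u-\mathbb Eu .
$$

Since $c=H_0X+B^T(\Lambda BX-f(z))$, this proves (6). Take the inner product of the second relation in (6) with $X$, and use (8). This gives the second formula in (7). ∎

### 3) Restoring exact feasibility

The vector $X$ satisfies the constraints only up to a small mean-square error, and single constraints may be badly violated. The next lemma turns a small centered error into a uniformly small one. It involves no assumption on a constraint matrix.

**Lemma 4 (Averaging out an error).** Let $c$, $X\in\mathbb R^n$ and $e\in\mathbb R^m$ be jointly distributed and square integrable, with $c$ standard Gaussian and $\mathbb Ee=0$. For each $\delta>0$ there is a standard Gaussian $c'$, on an enlarged probability space, such that $\|\mathbb E[e\mid c']\|_\infty\le\delta$ and $X'=\mathbb E[X\mid c']$ satisfies

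$$
\mathbb Ec'^TX'\ge\mathbb Ec^TX-3\,(\mathbb E|X|^2)^{1/2}\big(m\,\mathbb E\|e\|_1/\delta\big)^{1/4}.
$$

*Proof.* Let $N$ be the nearest integer vector to $e/\delta$, so that $|N_i|\le2|e_i|/\delta$. For any $a>0$, the Shannon entropy of $N_i$ is at most

$$
a\,\mathbb E|N_i|+\log\sum_{k\in\mathbb Z}\exp(-a|k|)\le a\,\mathbb E|N_i|+2/a .
$$

Optimizing $a$ and summing over $i$ bounds the entropy of $N$ by $4(m\,\mathbb E\|e\|_1/\delta)^{1/2}$.

Talagrand's inequality [21] states that the squared $W_2$ distance from a law to the standard Gaussian law is at most twice its relative entropy with respect to that law. Given $N=\nu$, the law of $c$ has relative entropy at most $\log(1/\mathbb P(N=\nu))$. Couple it optimally with a standard Gaussian $c'$, separately for each $\nu$. Then $c'$ is independent of $N$, and

$$
\mathbb E|c-c'|^2\le8(m\,\mathbb E\|e\|_1/\delta)^{1/2}.
$$

Since $\mathbb Ec'^TX'=\mathbb Ec'^TX$, the bound on the objective follows from Cauchy–Schwarz. By independence and $\mathbb Ee=0$,

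$$
\mathbb E[e\mid c']=\mathbb E[e-\delta N\mid c']-\mathbb E[e-\delta N].
$$

Both terms have sup norm at most $\delta/2$. ∎

### 4) Closing the duality gap

Call a square integrable $X$, jointly distributed with a standard Gaussian $c$, *feasible for $s$* if $\mathbb EX=0$ and $a_i^TX\in s_iQ$ almost surely for all $i$. Its *value* is $\mathbb E(c^TX-\frac\varepsilon2|X|^2)$. Let $\mathcal V_\varepsilon(s)$ be the supremum of these values. Conditional expectation preserves feasibility and does not increase $\mathbb E|X|^2$.

**Lemma 5 (Strong duality at a fixed center).** Assume (R), (I) and $|a_i|=1$. Fix $\varepsilon\in(0,1]$ and $s_0>0$. For every sequence $s\in[s_0,\infty)^m$,

$$
\mathcal V_\varepsilon(s)=\Phi_\varepsilon(s)+o(n).
$$

*Proof.* Here $C$ depends only on $K,\varepsilon,s_0$. Fix $L\ge1$ and $\delta>0$. At the end we let $n\to\infty$, then $L\to\infty$, then $\delta\to0$.

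The function $F_\varepsilon$ extends continuously to $\lambda\ge0$, and $F_\varepsilon(s,0)=n/(2\varepsilon)$. All weights chosen below have $F_\varepsilon\le n/(2\varepsilon)+1$. By Lemma 2(c) they satisfy

$$
\sum_i\lambda_i\le Cn. \tag{14}
$$

*Flatness.* We check hypothesis (i) of Proposition 1 for such weights, with singleton blocks and $\gamma_i=G_{ii}$.

For bounded $\lambda$, the matrix $G$ is flat by (I) and rescaling. For bounded diagonal $\Delta\succeq0$, the matrix $G\Delta G$ is within $O(\eta)$ in norm of $(G(\Lambda)-G(\Lambda+\eta\Delta))/\eta$. So it is flat, and general $\Delta$ follows by linearity. A difference quotient in $\varepsilon$ treats $AH^{-2}A^T$ in the same way.

Under (14), truncating $\lambda$ at a level $L'$ changes $H^{-1}$ by a matrix of norm at most $1/\varepsilon$ and rank at most $Cn/L'$. Letting $L'\to\infty$ extends the three conclusions to all weights satisfying (14). They also hold for any subset of the rows, with the same $H$.

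*Upper bound.* Choose $\lambda>0$ with $F_\varepsilon(s,\lambda)\le\Phi_\varepsilon(s)+1$. Let $\mathcal E$ be the span of the rows with $\lambda_i>L$. Let $S$ be the set of indices $i$ for which the projection of $a_i$ on $\mathcal E$ has squared length above $\frac12$. Then $|S|\le2K^2\dim\mathcal E\le Cn/L$.

For $i\notin S$ we have $\lambda_i\le L$, so (3) gives $1-\ell_i\ge(1+L/\varepsilon)^{-1}$. If $\tilde a$ is the projection of $a_i$ on $\mathcal E^\perp$, then

$$
\sqrt{h_i}\ge G_{ii}\ge\frac{(a_i^T\tilde a)^2}{\tilde a^TH\tilde a}\ge\frac1{2(1+LK^2)} .
$$

Solve $T\sigma^2=h$ on the index set $S^c$. By Lemma 2(b), $h_i\le\sigma_i^2\le\varepsilon^{-2}$. So Proposition 1 applies with

$$
B=A_{S^c},\qquad H_0=\varepsilon I+A_S^T\Lambda_SA_S ,
$$

and provides $X$ and $u$.

Let $W$ be feasible for $s$ with nonnegative value. Then $\mathbb E|W|^2\le4n/\varepsilon^2$. Apply Lemma 4 to $W$ with $e_i=\mathbf 1_{i\in S}\,a_i^TW$, for which $\mathbb E\|e\|_1\le Cn/\sqrt L$. We get a feasible $W'$ with $|a_i^TW'|\le\delta$ on $S$, whose value is smaller by at most $Cn(\delta^2L)^{-1/8}$.

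The vector $W'$ is a function of its Gaussian cost, so we may evaluate it at the $c$ of Proposition 1. By (6), (8) and $\mathbb EW'=0$,

$$
\mathbb Ec^TW'\le\tfrac12\mathbb EW'^TH_0W'+\tfrac12\mathbb EX^TH_0X+\sum_{i\notin S}\lambda_i\theta_is_i\beta_i+o(n).
$$

By (14), $W'^TH_0W'\le\varepsilon|W'|^2+C\delta^2n$. With (7), the value of $W'$ is therefore at most

$$
\tfrac12\operatorname{tr}H^{-1}+\sum_{i\notin S}\lambda_i\theta_i\big(s_i\beta_i-\tfrac12\beta_i^2\big)+C\delta^2n+o(n)\le F_\varepsilon(s,\lambda)+C\delta^2n+o(n).
$$

This proves the upper bound.

*Lower bound.* Let $\lambda$ minimize $F_\varepsilon(s,\cdot)$ on $[0,L]^m$. Every $\lambda_i$ is positive. Indeed, raising a zero weight to $\eta$ lowers $\operatorname{tr}H^{-1}$ by $\eta h_i+o(\eta)$. It adds only $o(\eta)$ in the $i$th term of the sum and does not increase the other terms.

Thus $\nu:=-2\nabla_\lambda F_\varepsilon$ is nonnegative and is supported on the at most $Cn/L$ indices with $\lambda_i=L$. Put

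$$
\hat\sigma_i=s_i/d_i,\qquad \sigma^2=T^{-1}h,\qquad \zeta=\sigma^2-\hat\sigma^2 .
$$

Lemma 2 gives $T\zeta=\nu$. Hence $\zeta\ge0$, that is, $\beta_i=\sigma_id_i\ge s_i$.

We show that the excess $\zeta$ is small. First, $\nu_i\le(1-\ell_i)^2\sigma_i^2\le G_{ii}/\varepsilon$. So $\lambda_i\nu_i\le1/\varepsilon$, and

$$
\sum_i\nu_i\le\sum_i\lambda_i\nu_i\le Cn/L .
$$

Next, (3) and Lemma 1(b) give

$$
\sum_i\lambda_i\nu_i=\sum_j\zeta_j\Big(\lambda_j(1-\ell_j)(1-\ell_j-\ell_jv_j)+\varepsilon\lambda_j^2v_jh_j\Big)\ge\varepsilon\sum_j\lambda_j^2v_jh_j\zeta_j .
$$

Finally, $\sum_iG_{ij}^2\le K^2h_j$. Combining these estimates,

$$
\sum_i(\sigma_i-\hat\sigma_i)^2\,\mathbb EY_i^2\le\sum_i\zeta_i\,\mathbb EY_i^2=\sum_i\nu_i+\sum_{i,j}G_{ij}^2\lambda_j^2v_j\zeta_j\le Cn/L. \tag{15}
$$

The parameter bounds from the first part hold with $S=\varnothing$. Apply Proposition 1 with $B=A$ and $H_0=\varepsilon I$. By (7), $\mathbb E|X|^2\le n/\varepsilon^2+o(n)$, and the value of $X$ is

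$$
F_\varepsilon(\beta,\lambda)+o(n)\ge\Phi_\varepsilon(s)+o(n).
$$

The vector $e_i=a_i^TX-\hat\sigma_iY_i(z_i)$ is centered. By (6) and (15), $\mathbb E\|e\|_1\le Cn/\sqrt L+o(n)$. Since $\hat\sigma_iY_i(z_i)\in s_iQ$, Lemma 4 gives a centered $X'$ with $a_i^TX'\in(s_i+\delta)Q$.

Hence $X'/(1+\delta/s_0)$ is feasible for $s$. Its value is at least

$$
\frac{\Phi_\varepsilon(s)-Cn(\delta^2L)^{-1/8}-o(n)}{1+\delta/s_0}.
$$

This proves the lower bound. ∎

**Theorem 1 (Optimal objective and mean width).** Assume (R) and (I). In the two-sided model,

$$
w(P)=\Phi(b)+o(n).
$$

In the one-sided model, for every deterministic $c_0$ with $|c_0|\le K\sqrt n$,

$$
\mathbb E\max_{x\in P}(c_0+c)^Tx=\sup_{x\in P}\big(c_0^Tx+\Phi(b-Ax)\big)+o(n).
$$

In particular $w(P)=\sup_{x\in P}\Phi(b-Ax)+o(n)$.

In both models $w(P)$ is of order $n$, so its relative error tends to zero. The optimal objective is within $\eta n$ of its expectation with probability at least $1-2e^{-\eta^2n/(2K^2)}$.

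*Proof.* The last statement is Gaussian concentration for a $K\sqrt n$-Lipschitz function of $c$.

Dividing $(a_i,b_i)$ by $|a_i|$ changes neither side of the formulas. It preserves (I), and it preserves (R) with a larger $K$. So assume $|a_i|=1$.

For $|s|^2=O(n)$, condition (R) and (3) give $\Phi(s)\le F_0(s,\mathbf 1)=O(n)$. Lemma 2(c) and $\operatorname{tr}H\cdot\operatorname{tr}H^{-1}\ge n^2$ give $\Phi(b)\ge n/C$.

We now remove $\varepsilon$. For $|s|^2=O(n)$ and $\varepsilon\le1$ we claim

$$
\Phi_\varepsilon(s)\le\Phi(s)\le\Phi_\varepsilon(s)+C\varepsilon^{1/3}n, \tag{16}
$$

with $C$ independent of $\varepsilon$. The first inequality holds because $\operatorname{tr}H^{-1}$ and all $\ell_i$ decrease with $\varepsilon$.

For the second, compare $F_\varepsilon(s,\lambda)$ with $F_0(s,\tilde\lambda)$, where $\tilde\lambda_i=\lambda_i+K^2\varepsilon$. By (R), this change increases neither $\operatorname{tr}H^{-1}$ nor any $\chi_i$. Also $\chi_i\le1/\varepsilon$. Use (3) and Lemma 1(d) in two cases.

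- If $\lambda_i\ge\varepsilon^{2/3}$, the $i$th term grows by a factor of at most $(1+K^2\varepsilon^{1/3})^2$.
- Otherwise $\tilde\lambda_i\le C\varepsilon^{2/3}$ and the new odds are at most $C\varepsilon^{-1/3}$. The new term is then at most $C\varepsilon^{1/3}s_i^2$.

This proves (16).

Let $s=b-Ax$ with $x\in P$, taking $x=0$ in the two-sided model. A centered $X$ is feasible for $s$ exactly when $x+X\in P$ almost surely. In that case $\mathbb E|X|^2\le K^2n$. Hence $|\mathcal V_0(s)-\mathcal V_\varepsilon(s)|\le\varepsilon K^2n/2$. Lemma 5 and (16), with $\varepsilon\to0$, give

$$
\mathcal V_0(s)=\Phi(s)+o(n)\qquad\text{whenever }\min_is_i\ge s_0. \tag{17}
$$

Since this holds along every sequence, it is uniform in such $x$.

In the two-sided model the optimizer is almost surely unique and is odd in $c$. It is therefore centered, so $w(P)=\mathcal V_0(b)$, and (17) applies.

In the one-sided model, split a random point of $P$ into its mean and its centered part. This gives

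$$
\mathbb E\max_{x\in P}(c_0+c)^Tx=\sup_{x\in P}\big(c_0^Tx+\mathcal V_0(b-Ax)\big).
$$

Replacing $x$ by $(1-\eta)x$ replaces $s$ by $(1-\eta)s+\eta b$. Both $\mathcal V_0$ and $\Phi$ are monotone, positively homogeneous, and $O(n)$ on these slacks. Also $|c_0^Tx|=O(n)$. So restricting either supremum to $(1-\eta)P$ changes it by $O(\eta n)$. On that set (17) holds with $s_0=\eta/K$. Let $\eta\to0$. ∎

Assumption (I) concerns all bounded weights. Structured matrices can be coherent at special weights that play no role in the optimization. The next theorem needs only one weight vector.

**Theorem 2 (A certificate at one weight).** Assume (R). Let $x\in P$, with $x=0$ in the two-sided model, and put $s=b-Ax$. Suppose $s$ and $\lambda$ have entries in $[K^{-1},K]$ and are constant on the blocks of a partition. With $\varepsilon=0$, assume:

- $G$, $AH^{-2}A^T$ and $G\Delta G$ are flat, for every bounded sequence $\Delta\in\mathcal D$;
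- $\nabla_\lambda F_0(s,\lambda)\approx0$;
- in the one-sided model, $\sum_i\lambda_is_i\theta_ia_i\approx0$.

Then $w(P)=F_0(s,\lambda)+o(n)$.

*Proof.* By (R) and (3), the $\ell_i$ lie in a fixed compact subinterval of $(0,1)$, on which $d,v,\theta$ are Lipschitz. Let $\gamma$ be the block average of $(G_{ii})_i$. By flatness, $G-\operatorname{diag}(\gamma)$ is diffuse. Replacing $\ell_i$ by $\lambda_i\gamma_i$ therefore changes the vectors $d,v,\theta$ by vectors $\approx0$.

By Lemma 2(a), Proposition 1 applies with $B=A$, $H_0=0$ and $\sigma=s/d$, so that $\beta=s$. By (7), both $\mathbb Ec^TX$ and $\sum_i\lambda_is_i^2\theta_i$ equal $F_0(s,\lambda)+o(n)$.

Lemma 4 with $e=AX-y$ gives $x+X'/(1+K\delta)\in P$ and $\mathbb Ec'^TX'\ge F_0-o(n)$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, let $W$ be the optimizer. We have $A^T\mathbb Eu\approx0$ in both models. So (6) and (8) give

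$$
w(P)=\mathbb Ec^T(W-x)=\mathbb Eu^TA(W-x)+o(n)\le\sum_is_i\mathbb E|u_i|+o(n)=F_0(s,\lambda)+o(n).\qquad∎
$$

### 3.1 Examples and numerical values

**Lemma 6 (Inhomogeneous Gaussian matrices are incoherent).** Let $m\le Kn$, and let the rows of $A$ be independent centered Gaussian vectors with covariances $\Sigma_i\preceq(K/n)I$. Then (I) holds almost surely.

*Proof.* Take $\varepsilon=1$ and put $\Psi_\lambda(A)=(\sum_{i\ne j}G_{ij}^4)^{1/4}$. By Sherman–Morrison,

$$
|G_{ij}|\le|a_i^T(H-\lambda_ia_ia_i^T)^{-1}a_j| .
$$

Given the other rows, the variable on the right is the modulus of a centered Gaussian with variance at most $K|a_j|^2/n$. Hence $\mathbb E\Psi_\lambda^4\le C$.

For a constant $K'$, we have $\|A\|\le K'$ outside an event of exponentially small probability. Let $\bar A$ be the Frobenius projection of $A$ on the convex set $\{\|\cdot\|\le K'\}$. For $\lambda\in[0,L]^m$, the map $A\mapsto\Psi_\lambda(\bar A)$ is $C_L$-Lipschitz in the Frobenius norm and has bounded median. For large $n$, Gaussian concentration gives

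$$
\mathbb P\big(\Psi_\lambda(\bar A)>n^{1/8}\big)\le\exp(-n^{5/4}/C_L').
$$

A grid of mesh $1/n$ in $[0,L]^m$ has $\exp(O(n\log n))$ points. Moving $\lambda$ to the grid changes $\Psi_\lambda(\bar A)$ by $O(n^{-1/2})$. A union bound and Borel–Cantelli give $\sup_\lambda\Psi_\lambda^4=O(\sqrt n)$ almost surely. ∎

For iid $N(0,1/n)$ entries and positive $b_i$ of order one, (R) also holds almost surely, provided $\alpha>1$ in the two-sided model and $\alpha>2$ in the one-sided model. The matrix conditions are the usual bounds on extreme singular values. The radius bound in the one-sided model follows from Gordon's inequality [9], which gives $\min_{|x|=1}|(Ax)_+|\ge\sqrt{\alpha/2}-1-o(1)$. So Theorem 1 holds for all such right-hand sides simultaneously.

**Corollary 1 (Homogeneous constraints).** Assume (R), $b=\mathbf 1$ and $m/n\to\alpha>1$. In the one-sided model assume also $\sum_ia_i=0$. Suppose that $A(A^TA)^{-1}A^T$ and $A(A^TA)^{-2}A^T$ each differ from a multiple of the identity by a diffuse matrix. Then

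$$
w(P)=\sqrt{m\,\theta(1/\alpha)\operatorname{tr}(A^TA)^{-1}}+o(n).
$$

In the two-sided model this reads

$$
w(P)=\xi_{opt}(2\alpha)\sqrt{(m-n)\operatorname{tr}(A^TA)^{-1}}+o(n).
$$

*Proof.* Use a single block, and choose $\lambda=\lambda_0\mathbf 1$ to minimize $F_0$ along this ray. Then $\lambda_0$ is of order one. For scalar $\Delta$, the matrix $G\Delta G$ is a multiple of $G$, so the flatness hypothesis of Theorem 2 holds.

The $\ell_i$ sum to $n$, so $\ell\approx\alpha^{-1}\mathbf 1$. The vector $h$ is also $\approx$ a constant vector. By Lemma 2(a) and (3), the same is true of $\nabla_\lambda F_0$. Its entries sum to zero by the choice of $\lambda_0$, so it is $\approx0$. In the one-sided model, $\sum_ia_i=0$ gives the remaining hypothesis. Apply Theorem 2 with $x=0$. ∎

For a unit-norm tight frame, both matrices in Corollary 1 are multiples of $AA^T$. In the two-sided model with $\alpha>1$, the only hypothesis left is $n^{-1}\sum_{i\ne j}(a_i^Ta_j)^4\to0$. Vanishing coherence implies this, which proves the formula in Section 1.2.

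The next example has unequal optimal weights in general.

**Corollary 2 (Two cubes).** Let $O$ be orthogonal with $n^{-1}\sum_{i,j}O_{ij}^4\to0$, and fix $R>0$. With the two-sided $\theta$,

$$
\frac1n\,w\big(\{\|x\|_\infty\le1,\ \|Ox\|_\infty\le R\}\big)\longrightarrow\min_{0<p<1}\sqrt{p\,\theta(p)+R^2(1-p)\,\theta(1-p)} .
$$

*Proof.* Stack $I$ and $O$ to form $A$, and give the two blocks the weights $\lambda_0p$ and $\lambda_0(1-p)$. Then $H=\lambda_0I$, and the leverage scores are $p$ and $1-p$. The three matrices in Theorem 2 are multiples of $AA^T$, which is flat. We have

$$
\frac{2F_0}{n}=\frac1{\lambda_0}+\lambda_0\big(p\,\theta(p)+R^2(1-p)\,\theta(1-p)\big).
$$

By Lemma 1, $\theta(p)\le(p\theta(p))'\le\frac{2-p}{1-p}\theta(p)$. So the bracket decreases near $p=0$ and increases near $p=1$, and its minimum is interior. At the minimizing $(\lambda_0,p)$, the full gradient $\nabla_\lambda F_0$ is constant on each block and has zero block sums. It therefore vanishes, and Theorem 2 applies. ∎

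Table 1 compares three tight frames with $m=2n$. They have the same singular values and the same leverage scores. The first two values are elementary, since the polytopes are products of intervals or of regular octagons.

**Table 1.** The set $\{\|x\|_\infty\le1,\ \|Ox\|_\infty\le1\}$.

| $O$ | $\lim w(P)/n$ | Value |
|---|---|---|
| identity | $\sqrt{2/\pi}$ | 0.798 |
| direct sum of planar rotations by $\pi/4$ | $4(\sqrt2-1)/\sqrt{2\pi}$ | 0.661 |
| any $O$ with entries uniformly $o(1)$, such as Hadamard | $\xi_{opt}(4)/\sqrt2$ | 0.665 |

Without its hypothesis on the entries of $O$, Corollary 2 can thus fail in either direction. The first row also shows that (I) cannot be omitted from Theorem 1, because constant weights give $\Phi(\mathbf 1)<0.666\,n$ there.

## 4 Conclusion

For regular incoherent polytopes, the randomness of the cost suffices for an exact leading-order analysis. The mean width is the value of a max-min problem over a center and one weight per constraint. In the symmetric case, Stojnic's function $\xi_{opt}$ enters this problem once for each constraint, through its weighted leverage score.

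The results are asymptotic, give no rate, and are limited to $m=O(n)$. We verified the uniform condition (I) for Gaussian ensembles, while the explicit examples rely on Theorem 2. We do not address how to solve the variational problem efficiently.
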